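# AN AREA–PRESERVING CONJUGATE GRADIENT ITERATION: INVARIANT CURVES AND THE RATE exp(−ck^{3/2}) ON TWO–VARIABLE QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the three–term conjugate gradient method of Khoshsimaye-Bargard and Ashrafi, with the damped Polak–Ribière–Polyak parameter of their experiments, obeys Powell's alternative: termination or merely linear convergence. We consider strictly convex quadratics in two variables and runs in which all but finitely many line searches are exact. Nonterminating runs turn out to be orbits of an explicit area–preserving map of the plane, and the answer depends on the condition number $\kappa$ and the damping constant $\mu$. If $\kappa$ is close enough to $1$, or $\mu$ is close enough to an even power of $\kappa$, invariant curves enforce Powell's alternative. If $\mu=3.5$, the value used in those experiments, and $\kappa\ge1000$, or if $\mu>4$ and $\kappa$ exceeds an explicit bound, the alternative fails. From suitable starting points, one arbitrarily small line search error then gives a nonterminating run with $\log(1/\|g_k\|)\sim ck^{3/2}$, $c>0$. In this setting the exponent $3/2$ cannot be exceeded for any $\kappa$ and $\mu$.

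**Key words:** *unconstrained optimization, three–term conjugate gradient method, rate of convergence, area–preserving map, invariant curve*

**Mathematics Subject Classification:** *90C30, 65K05, 37E40*

## 1 Introduction

Consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$. A conjugate gradient (CG) method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.1}$$

where $g_k=\nabla f(x_k)$. The step length $\alpha_k$ is found by an exact line search or is required to satisfy the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.2}$$

With $y_k=g_{k+1}-g_k$, two classical parameters are those of Fletcher and Reeves [11] and of Polak, Ribière and Polyak [20, 21]:

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.$$

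Gilbert and Nocedal [12] based a global convergence theory on the bound $|\beta_k|\le\beta_k^{FR}$. Li and Cao [15] obtained this bound by damping:

$$\beta_k^{DPRP}=\frac{\beta_k^{PRP}}{\eta_k},\qquad \eta_k=1+\mu\frac{|g_{k+1}^Tg_k|}{\|g_{k+1}\|^2},\qquad\mu\ge1.\tag{1.3}$$

Khoshsimaye-Bargard and Ashrafi [14] added a third term to (1.1), switched on when $g_{k+1}^Tg_k\le0$. They tested the resulting TTCG method with (1.3) and selected $\mu=3.5$ from a grid in $[1,10]$. The switch was on in 81.54% of their iterations, although the linear CG method has $g_{k+1}^Tg_k=0$. This suggests studying what the method does when consecutive gradients form obtuse angles.

For the classical method, the effect of leaving the linear CG trajectory is well known. Periodic restarts give $n$–step quadratic convergence [5]. Without restarts, Crowder and Wolfe [7] found linear convergence on a quadratic. Powell [22] then proved that on a convex quadratic, with exact line searches and any downhill first direction, the method either terminates or converges only linearly. More recently, Das Gupta et al. [8] obtained worst–case bounds for the two classical parameters on smooth strongly convex functions. These results do not cover (1.3), whose factor $\eta_k$ acts as a partial restart. We therefore ask whether Powell's alternative holds for TTCG and, if it does not, how fast a nonterminating run can be.

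We study this question for quadratics in two variables, with all but finitely many line searches exact. Despite the damping, the normalized iteration preserves area (Theorem 2.3). From this we obtain three results.

- Every nonterminating run satisfies $\log(1/\|g_k\|)=O(k^{3/2})$ (Theorem 4.1).
- Powell's alternative holds when $|\sin(\pi\log\mu/(2\log\kappa))|$ is below a positive threshold depending on $\kappa$. For $\kappa$ near $1$ this covers every $\mu$ (Theorem 4.3).
- In explicit parameter ranges, including $\mu=3.5$ with $\kappa\ge1000$, some runs attain the order $k^{3/2}$ (Theorem 4.8).

The dynamical study of normalized iterations goes back to Akaike [2]; see [6] for recent progress on restarted CG. For gradient methods, superlinear convergence in two variables [3] and chaotic behaviour [9] are known. Our tools come instead from the theory of outer billiards and twist maps. Confining orbits by distant invariant curves is an idea of Moser [18, 19]. Dolgopyat and Fayad [10] found escaping orbits through a limiting return map. We exclude invariant curves by the methods of Mather [17] and of MacKay and Percival [16]. The link between their absence and accelerating periodic orbits appears in [1].

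Section 2 derives the area–preserving map, and Section 3 describes its orbits far from the origin. The convergence rates are established in Section 4. Section 5 contains concluding remarks.

## 2 An Area–Preserving Form of the TTCG Method

We recall the method of [14], with the parameter (1.3) and stopping tolerance zero.

**Algorithm 2.1.** (TTCG method)

**Step 0.** Take $x_0$, $\mu\ge1$ and $0<\delta<\sigma<\frac12$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise find $\alpha_k>0$ satisfying (1.2) and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 2.** If $g_{k+1}\ne0$, put $\beta_k=\beta_k^{DPRP}$ and $d_{k+1}=-g_{k+1}+\beta_kd_k-\nu_ky_k$. Here $\nu_k=\beta_kg_{k+1}^Td_k/g_{k+1}^Ty_k$ if $g_{k+1}^Tg_k\le0$, and $\nu_k=0$ otherwise.

**Step 3.** Increase $k$ by one and return to Step 1.

From now on $f(x)=\frac12x^TAx$, with $A$ symmetric positive definite. An exact step satisfies (1.2), and it gives $\nu_k=0$ and $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2$.

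An *exact run* is a sequence generated by Steps 1–3 with exact line searches, from any pair $(x_0,d_0)$ with $g_0^Td_0=-\|g_0\|^2\ne0$. Every nonterminating run of Algorithm 2.1 with finitely many inexact steps has a tail of this kind. For an exact run we write

$$G_k=\|g_k\|^2,\qquad F_k=2f(x_k),\qquad t_k=\frac{\beta_k}{\beta_k^{FR}},\qquad \gamma_k=\frac{g_{k+1}^Tg_k}{\alpha_kG_k},$$

and we note that $d_k^TAd_k=G_k/\alpha_k$.

**Lemma 2.2.** *In any dimension, an exact run with $g_{k+1}\neq0$ satisfies*

$$\alpha_kd_{k+1}^TAd_k=-\mu t_k|g_{k+1}^Tg_k|,\qquad \gamma_{k+1}=-\mu t_k^2|\gamma_k|.\tag{2.1}$$

*If some $\gamma_k$ is negative, then so are all later ones, and the run does not terminate. For $n=2$, either the run terminates within three steps or $\gamma_k<0$ for all $k\ge1$.*

*Proof.* Since $d_k^Ty_k=G_k$ and $g_{k+1}^Ty_k=\eta_k\beta_kG_k$, we have $d_{k+1}^Ty_k=-(\eta_k-1)\beta_kG_k$. This is the first identity. The second follows from it and

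$$g_{k+2}^Tg_{k+1}=g_{k+2}^T(\beta_kd_k-d_{k+1})=\beta_k\alpha_{k+1}d_{k+1}^TAd_k.$$

If $\gamma_k<0$, then $g_{k+1}\ne0$ and $t_k>0$, so $\gamma_{k+1}<0$. Finally, let $n=2$, $g_2\neq0$ and $\gamma_1=0$. Then $d_1$ and $d_2$ are conjugate, so $g_3=0$. □

Thus, in an exact run, the sign test of Step 2 succeeds at every $k\ge1$. This is consistent with the high frequency reported in [14], although those experiments used inexact searches and general functions.

Now let $n=2$. If $A$ is a multiple of the identity, then $g_{k+1}^Tg_k=G_{k+1}$, and Lemma 2.2 gives termination. After rotation and scaling we may therefore assume

$$A=\operatorname{diag}(1,\kappa),\qquad\kappa>1.$$

Constants in $O(\cdot)$ may depend on $\kappa$ and $\mu$. Put

$$a=\log\kappa,\qquad m=\log\mu,\qquad\psi(t)=2\log\Big(2\cosh\frac t2\Big),$$

$$\phi(t)=\psi\Big(t+\frac a2\Big)-\psi\Big(t-\frac a2\Big)=2\log\frac{1+\sqrt\kappa\,e^t}{\sqrt\kappa+e^t}.\tag{2.2}$$

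The function $\phi$ is odd, $|\phi|<a$, and

$$\psi(t)=|t|+O(e^{-|t|}),\qquad\phi(t)=a\operatorname{sgn}t+O(e^{-|t|}).\tag{2.3}$$

Suppose that $W_k=-g_{k+1}^Tg_k$ is positive. The exact line search gives $g_{k+1}^TA^{-1}g_k=F_{k+1}>0$. These two inequalities force the first components of $g_k$ and $g_{k+1}$ to have a positive product, and the second components to have a negative product. With $s_k=|g_k^{(2)}/g_k^{(1)}|$ we obtain

$$w_k:=\frac{W_k}{\kappa F_{k+1}}=\frac{s_ks_{k+1}-1}{\kappa-s_ks_{k+1}}>0.\tag{2.4}$$

Define the *phase point* $Z_k=(X_k,Y_k)$ and its size $D_k$ by

$$X_k=\log\frac{s_k^2}{\sqrt\kappa},\qquad Y_k=\log(\sqrt\kappa\,w_k),\qquad D_k=|X_k|+|Y_k|.$$

**Theorem 2.3.** *Every exact run in two variables with $\gamma_0<0$ satisfies $Z_{k+1}=T(Z_k)$, where*

$$T(X,Y)=(X',Y'),\qquad X'=\phi(Y)-X,\qquad Y'=\phi(X')-Y-m.\tag{2.5}$$

*The map $T$ is an analytic diffeomorphism of $\mathbb R^2$ with Jacobian determinant $1$, and each of its forward orbits arises from such a run. Moreover,*

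$$\frac{F_{k+1}}{F_k}=\frac{(\kappa-1)^2}{(1+w_k)^2(\kappa+s_k^2)(\kappa+s_{k+1}^2)},\tag{2.6}$$

$$\log\frac{\|g_k\|}{\|g_{k+2}\|}=D_k+O(1).\tag{2.7}$$

*Proof.* By (2.4), $s_ks_{k+1}=(1+\kappa w_k)/(1+w_k)$. This is the equation for $X'$.

In the inner product defined by $A$, we have $d_k\perp x_{k+1}$ and $d_{k+1}\perp x_{k+2}$. In the plane, the squared cosine between $d_k$ and $d_{k+1}$ therefore equals that between $x_{k+1}$ and $x_{k+2}$, which is $F_{k+2}/F_{k+1}$. Using both identities in (2.1), we get

$$\frac{F_{k+2}}{F_{k+1}}=\frac{\mu^2t_k^2W_k^2\,\alpha_{k+1}}{\alpha_kG_kG_{k+1}}=\frac{\mu W_kW_{k+1}}{G_{k+1}^2}.$$

Hence

$$w_kw_{k+1}=\frac1\mu\Big(\frac{G_{k+1}}{\kappa F_{k+1}}\Big)^2=\frac1\mu\Big(\frac{1+s_{k+1}^2}{\kappa+s_{k+1}^2}\Big)^2,$$

which is the equation for $Y'$. The map $T$ is a composition of two analytic involutions, each with determinant $-1$.

Given $s,w>0$, define $s'$ by $ss'=(1+\kappa w)/(1+w)$. Take $g_0=(1,s)^T$ and $d_0$ parallel to $(s',1)^T$, scaled so that $g_0^Td_0=-G_0$. Then $g_1=\frac{\kappa-ss'}{\kappa+s'^2}(1,-s')^T$, so $\gamma_0<0$ and $(s_0,w_0)=(s,w)$. Thus every phase point occurs.

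Formula (2.6) follows from $F_{k+1}/F_k=(g_{k+1}^TA^{-1}g_k)^2/(F_kF_{k+1})$ and $\kappa-s_ks_{k+1}=(\kappa-1)/(1+w_k)$. With $t^+=\max\{t,0\}$, it gives

$$\log(F_k/F_{k+1})=2Y_k^++X_k^++X_{k+1}^++O(1).$$

Add this relation at $k$ and $k+1$. Since $Z_{k+1}=-Z_k+O(1)$ and $F_k\le G_k\le\kappa F_k$, we obtain (2.7). □

So a bounded orbit gives merely linear convergence, while an orbit tending to infinity gives $\|g_{k+2}\|/\|g_k\|\to0$.

## 3 Behaviour of Distant Orbits

For an orbit of $T$, put $\xi_k=(-1)^kX_k$ and $\zeta_k=(-1)^k(Y_k+m/2)$. Then (2.5) becomes

$$\xi_{k+1}=\xi_k-\phi\big(\zeta_k-(-1)^km/2\big),\qquad\zeta_{k+1}=\zeta_k+\phi(\xi_{k+1}).\tag{3.1}$$

Let $D=|\xi_0|+|\zeta_0|$. Let $(\bar\xi(t),\bar\zeta(t))$ start at $(\xi_0,\zeta_0)$ and move with velocity $(-a\operatorname{sgn}\bar\zeta,\ a\operatorname{sgn}\bar\xi)$. This point travels counterclockwise around the square $|\xi|+|\zeta|=D$, with period $4D/a$.

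**Lemma 3.1.** *For all sufficiently large $D$,*

$$(\xi_k,\zeta_k)=(\bar\xi(k),\bar\zeta(k))+O(1),\qquad0\le k\le10D/a,$$

*uniformly in the initial point.*

*Proof.* Split the time interval into at most eleven pieces, on each of which one of $|\bar\xi|$, $|\bar\zeta|$ is at least $D/2$. Consider a piece with $\bar\zeta\ge D/2$, and suppose that the deviation at its start is $O(1)$.

As long as $\zeta_k\ge D/4$, (2.3) gives $\xi_{k+1}-\xi_k=-a+O(e^{-D/4})$, so $\xi_k-\bar\xi(k)=O(1)$. The increments of $\zeta_k-\bar\zeta(k)$ are then $O(e^{-|\bar\xi(k)|})$. Their sum is bounded, because $\bar\xi$ has constant velocity on this piece. Hence $\zeta_k-\bar\zeta(k)=O(1)$, and for large $D$ the inequality $\zeta_k\ge D/4$ persists to the end of the piece. The other pieces are treated in the same way. □

We next compute the effect of half a turn. It is described by the function

$$K(\theta)=2\sum_{i\in\mathbb Z}\Big[\phi\Big(\frac a2-\theta+ia\Big)-\phi\Big(\frac a2-\theta+ia-(-1)^i\frac m2\Big)\Big].\tag{3.2}$$

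**Lemma 3.2.** *The function $K$ is analytic and odd, and $K(\theta+a)=-K(\theta)$. Furthermore,*

$$K'(\theta)=\sum_{i\in\mathbb Z}(-1)^iE(\theta-ia),\qquad E(t)=\frac{4(\mu-1)}{2\sqrt\mu\cosh t+\mu+1},\tag{3.3}$$

$$K(\theta)=16\sum_{l=1,3,5,\dots}\frac{\sin(l\pi m/(2a))}{l\sinh(l\pi^2/a)}\,\sin\frac{l\pi\theta}a,\tag{3.4}$$

$$E(t)-E(a)-E(a-|t|)\le K'(t)\le E(t)\qquad(|t|\le a).\tag{3.5}$$

*Proof.* The series (3.2) converges locally uniformly near the real axis. At $\theta=0$ the terms $i$ and $-1-i$ cancel, so $K(0)=0$. Differentiating, inserting (2.2) and shifting the index gives (3.3), because

$$E(t)=2\big[\psi'(t+m/2)-\psi'(t-m/2)\big],\qquad\psi'(t)=\tanh(t/2).$$

Thus $K'$ is even and $K$ is odd. The function $K(\theta+a)+K(\theta)$ has zero derivative and vanishes at $-a/2$, so it is zero.

The Fourier transform of $E$ is $8\pi\sin(m\omega/2)/\sinh(\pi\omega)$. Poisson summation in (3.3), followed by integration, gives (3.4).

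Finally, for $0\le t\le a$,

$$K'(t)=\big[E(t)-E(t+a)+\cdots\big]-\big[E(a-t)-E(2a-t)+\cdots\big].$$

Both series alternate with nonincreasing terms, which proves (3.5). □

Define

$$S(\theta,p)=\big(\theta+p+K(\theta),\ p+K(\theta)\big),\qquad\tau(\theta,p)=(\theta-2a,\ p).$$

The map $S$ is Chirikov's standard map [4] with the sine replaced by $K$. It acts on the cylinder $(\mathbb R/2a\mathbb Z)\times\mathbb R$. For $j\ge1$, define a chart $\Phi_j(\theta,p)=(X,Y)$ by

$$X=\frac{p+a}2-\theta,\qquad Y=\psi\Big(X+\frac a2\Big)-I-\frac m2,\qquad I=\frac{p+a}2+2ja.$$

Each $\Phi_j$ is a diffeomorphism of the plane, and

$$\Phi_{j+1}(z)=\Phi_j\big(z+(2a,4a)\big).\tag{3.6}$$

**Lemma 3.3.** *On each bounded set and in each $C^r$ norm, as $j\to\infty$,*

$$U_j:=\Phi_j^{-1}T^2\Phi_j=\tau+O(e^{-ja/2}),\qquad V_j:=\Phi_j^{-1}T^{4j+1}\Phi_j=S+O(e^{-ja/2}).$$

*Proof.* Start (3.1) at $\Phi_j(\theta,p)$, so that $D=2ja+O(1)$. We use three stages. In each of them, Lemma 3.1 shows that one coordinate has modulus at least $ja-O(1)$. The increments of the other coordinate are then $\pm a+O(e^{-ja})$, and the large coordinate is found by summing values of the Lipschitz function $\phi$. The accumulated errors are $O(j^4e^{-ja})$, and $\simeq$ denotes equality up to such an error.

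*Stage (i): $0\le k\le j$.* Here $\zeta_k$ is large and negative. By (2.2) the sum telescopes:

$$\xi_k\simeq X+ka,\qquad\zeta_k\simeq\psi(X+ka+a/2)-I.$$

Taking $k=2$ gives the formula for $U_j$. Taking $k=j$ gives $\zeta_j\simeq a/2-\theta-ja$.

*Stage (ii): $j\le k\le3j$.* Here $\xi_k$ is large and positive, so $\zeta_k\simeq a/2-\theta+(k-2j)a$. Therefore

$$\begin{aligned}\xi_{3j}&\simeq\xi_j-\sum_{i=-j}^{j-1}\phi\Big(\frac a2-\theta+ia-(-1)^i\frac m2\Big)\\&\simeq\xi_j-\psi(ja-\theta)+\psi(-ja-\theta)+\frac{K(\theta)}2\simeq X+ja+2\theta+\frac{K(\theta)}2.\end{aligned}$$

*Stage (iii): $3j\le k\le4j+1$.* Here $\zeta_k$ is large and positive. Telescoping again, we obtain

$$\xi_k\simeq\xi_{3j}-(k-3j)a,\qquad\zeta_k+\psi\Big(\xi_k-\frac a2\Big)\simeq\zeta_{3j}+\xi_{3j}-\frac a2\simeq I+\frac{K(\theta)}2.$$

Since $4j+1$ is odd, the final point has $X'\simeq a-X-2\theta-K(\theta)/2$ and $I'\simeq I+K(\theta)/2$. Hence $p'\simeq p+K(\theta)$ and $\theta'=(p'+a)/2-X'\simeq\theta+p+K(\theta)$.

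It remains to bound the derivatives. The functions $\psi$ and $\phi$ are analytic and Lipschitz in the strip $|\operatorname{Im}t|\le1$. There $\psi(t)=\pm t+O(e^{-|\operatorname{Re}t|})$ when $\pm\operatorname{Re}t\ge0$. The approximations above, including the partial sums in Stage (ii), have derivatives in $(\theta,p)$ bounded independently of $j$ and $k$. So for $(\theta,p)$ in a small fixed complex neighbourhood of the bounded set, all arguments stay in the strip, and the same estimates hold by induction on $k$. Cauchy's inequalities give the $C^r$ bounds. □

## 4 Convergence Rate Properties

We first give a limit on the speed of convergence that holds for all parameters.

**Theorem 4.1.** *For all $\kappa>1$ and $\mu\ge1$ there is a constant $C$ such that every nonterminating exact run in two variables satisfies*

$$\limsup_{k\to\infty}\ k^{-3/2}\log\frac1{\|g_k\|}\le C.$$

*Proof.* By Lemma 2.2, Theorem 2.3 applies from $k=1$ onward. We always have $D_{k+1}=D_k+O(1)$. When $D_k$ is large, Lemma 3.1 gives $D_{k+i}=D_k+O(1)$ for $0\le i\le D_k/a$.

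Divide the run into blocks of length $\lfloor D_k/a\rfloor$ when $D_k$ is large, and of length one otherwise. Within each block, the square of the size increases by at most a constant times the length of the block. Hence $D_k\le C'\sqrt k$ for large $k$, with $C'$ depending only on $\kappa$ and $\mu$. Summing (2.7) completes the proof. □

For the next result we need Moser's twist theorem. A *graph* in a cylinder means a closed curve that is a graph over the angular variable.

**Lemma 4.2.** [18] *There are an integer $r$ and $\varepsilon_0>0$ with the following property. Suppose that a smooth embedding of $(\mathbb R/\mathbb Z)\times[0,1]$ into the cylinder is within $\varepsilon_0$ of $(x,y)\mapsto(x+y,y)$ in $C^r$, and that every smooth graph meets its image. Then some $C^1$ graph is mapped onto itself.*

**Theorem 4.3.** *There is a positive function $\varepsilon(\kappa)$, with $\varepsilon(\kappa)\to\infty$ as $\kappa\downarrow1$, such that all orbits of $T$ are bounded whenever*

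$$\Big|\sin\frac{\pi\log\mu}{2\log\kappa}\Big|<\varepsilon(\kappa).\tag{4.1}$$

*In that case every exact run in two variables either terminates within three steps or satisfies*

$$0<\inf_{k\ge1}\frac{f(x_{k+1})}{f(x_k)}\le\sup_{k\ge1}\frac{f(x_{k+1})}{f(x_k)}<1.$$

*Proof.* By (3.4) and $|\sin lx|\le l|\sin x|$, the derivatives of $x\mapsto K(2ax)/(2a)$ of orders $0,\dots,r$ are bounded by

$$\Big|\sin\frac{\pi m}{2a}\Big|\cdot\frac8a\sum_{l\ge1}\frac{(2\pi l)^r}{\sinh(l\pi^2/a)}.$$

The factor multiplying the sine tends to zero as $a\downarrow0$. We can therefore choose $\varepsilon(\kappa)$ as stated so that, under (4.1), $|K|\le a$ and the map $S$ rescaled by $2a$ is within $\varepsilon_0/2$ of the twist in Lemma 4.2.

*Passage to an annulus.* Let $\rho$ be a smooth function of $\theta$ that is positive on $(-2a,2a)$ and zero elsewhere. On $Q=[-20a,20a]^2$ put

$$\Lambda_j(z)=\frac{\sum_{|i|\le20}\rho(U_j^iz)\,\tau^{-i}U_j^iz}{\sum_{|i|\le20}\rho(U_j^iz)}.$$

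By Lemma 3.3, $\Lambda_j$ tends to the identity in $C^r$. For large $j$ the extreme terms of the sums vanish, so a shift of the index gives $\Lambda_jU_j=\tau\Lambda_j$.

The maps $U_j$ and $V_j$ commute. Hence $S_j=\Lambda_jV_j\Lambda_j^{-1}$ commutes with $\tau$ on $[-10a,10a]\times[0,2a]$ and defines an embedding of the annulus $(\mathbb R/2a\mathbb Z)\times[0,2a]$ into the cylinder. We have $S_j\to S$ in $C^r$. Since $T^2$ preserves area, the area form of the plane descends to the part of the cylinder containing the annulus and its image.

*The intersection property.* Write $T^*(X\,dY)-X\,dY=d\chi$ on the plane. For an arc $\Gamma$ from a point $Z$ to $T^2Z$, set

$$\mathcal A(\Gamma)=\int_\Gamma X\,dY-\chi(Z)-\chi(TZ).$$

Direct substitution gives $\mathcal A(T\Gamma)=\mathcal A(\Gamma)$.

One period of a graph in the annulus corresponds, under $\Phi_j\Lambda_j^{-1}$, to such an arc $\Gamma$. Its image under $S_j$ corresponds to $\Gamma'=T^{4j+1}\Gamma$. Join the initial points of $\Gamma$ and $\Gamma'$ by a path $c$ within the chart. The integral of $X\,dY$ over the loop $\Gamma+T^2c-\Gamma'-c$ equals $\mathcal A(\Gamma)-\mathcal A(\Gamma')=0$. By Stokes' theorem, the signed area between the graph and its image is zero, so they meet.

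*Confinement.* For every large $j$, Lemma 4.2 gives an invariant graph of $S_j$. Let $\Gamma$ be the arc corresponding to its part over $[0,2a]$. Invariance gives

$$T^{\pm(8j+2)}\Gamma\subset\bigcup_{|i|\le3}T^{2i}\Gamma.\tag{4.2}$$

By induction on $|i|$, the $T^2$–invariant set $\mathcal C=\bigcup_{i\in\mathbb Z}T^{2i}\Gamma$ equals the union over $|i|\le4j+1$. Applying $T^{8j+2}$, we see that it also equals the union over $0\le i\le8j+2$.

Lemma 3.1 shows that $\mathcal C$ lies within $O(1)$ of the square $|X|+|Y|=2ja$. The consecutive arcs $T^{2i}\Gamma$, $0\le i\le4j+1$, go once around this square, and by (4.2) they can be closed up within $\mathcal C$. Thus the component of $\mathbb R^2\setminus\mathcal C$ containing the origin is bounded, and it contains $\{|X|+|Y|<2ja-O(1)\}$. It contains $T^2(0)$ and is therefore invariant under $T^2$.

Every point lies in such a component for large $j$, so all orbits are bounded. The last assertion follows from Lemma 2.2 and (2.6). □

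We turn to the opposite situation. Suppose that

$$\mu>4,\quad\kappa\ge\frac{3\sqrt\mu\,(\sqrt\mu+1)}{\sqrt\mu-2},\qquad\text{or}\qquad\mu=\frac72,\quad\kappa\ge1000.\tag{4.3}$$

**Lemma 4.4.** *Under (4.3), the map $S$ has no invariant Lipschitz graph.*

*Proof.* On such a graph, $S$ induces an increasing bi-Lipschitz map $R$ of the line. Its orbits $\theta_i=R^i(\theta_0)$ satisfy

$$\theta_{i+1}+\theta_{i-1}=2\theta_i+K(\theta_i).\tag{4.4}$$

Fix any $\theta_0$ and take limits of difference quotients of the maps $R^i$ along a diagonal subsequence. This gives positive numbers $u_i$, $i\in\mathbb Z$, with

$$u_0=1,\qquad u_{i+1}+u_{i-1}=(2+b_i)u_i,\qquad b_i=K'(\theta_i).\tag{4.5}$$

**Case (i): $\mu>4$.** We follow Mather [17]. Let $M=\max K'=-\min K'$, and choose $\theta_0$ with $b_0=-M$. Let $q$ be the infimum of all the ratios $u_{i\pm1}/u_i$. By (4.5), $q>0$ and

$$\frac1q\le2+M-q,\qquad2q\le2-M.$$

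Thus $1/q\le4-3q$, so $q\ge1/3$ and $M\le4/3$. On the other hand, (3.5) and (4.3) give

$$M\ge E(0)-2E(a)>\frac{4(\sqrt\mu-1)}{\sqrt\mu+1}-\frac{8\sqrt\mu}\kappa\ge\frac43,$$

a contradiction.

**Case (ii): $\mu=7/2$.** Now $E(t)=10/(\sqrt{14}\cosh t+4.5)$ and $a>6.9$. Hence $E(a)<0.006$, $|K'|\le1.22$ and $K'(0)>1.2$.

Take $\theta_0=a$. Then $u_1+u_{-1}<0.8$, and after reversing the index if necessary we have $u_1<0.4$. From (4.5),

$$\frac{u_2}{u_1}<b_1-0.5,\qquad\frac{u_3}{u_2}>\frac1{3.22},\qquad\frac{u_1}{u_2}<1.69+b_2.$$

Choose $t\equiv\theta_1\pmod{2a}$ with $|t|\le a$. By (3.5),

$$E(t)\ge b_1>0.5+\frac1{1.69+b_2}.\tag{4.6}$$

By (4.4), $b_2=-K'(s)$, where $s=2t+K(t)$ and $|s|\le3.22|t|$. If $|s|\le\bar s\le6.9$, then (3.5) gives

$$b_2\le0.006+E(6.9-\bar s)-E(\bar s).\tag{4.7}$$

Starting from $b_2\le1.22$, we apply (4.6) and (4.7) three times, as recorded in Table 1.

*Table 1: Successive bounds in Case (ii)*

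| $b_2\le$ | $E(t)>$ | $\lvert t\rvert<$ | $\bar s$ | new bound $b_2\le$ |
|---|---|---|---|---|
| 1.22 | 0.84 | 1.31 | 4.22 | 0.25 |
| 0.25 | 1.01 | 0.92 | 2.97 | −0.13 |
| −0.13 | 1.14 | 0.53 | 1.71 | −0.62 |

The last bound and (4.6) give $b_1>1.4$, which contradicts $|K'|\le1.22$. □

The next lemma is Birkhoff's invariant curve theorem for the area–preserving twist map $S$. Its usual form is applied to the component of the given set that contains the lower end of the cylinder, with the holes filled in.

**Lemma 4.5.** [13, 17] *If an $S$–invariant open subset of the cylinder contains $\{p<p_1\}$ and is contained in $\{p<p_2\}$ for some real $p_1,p_2$, then $S$ has an invariant Lipschitz graph.*

**Lemma 4.6.** *If $S$ has no invariant Lipschitz graph, then there are an integer $N\ge1$ and an orbit of $T$ with $D_k\sim a\sqrt{k/N}$.*

*Proof.* We first find an accelerating periodic orbit of $S$. The orbits of $S$ are the solutions of (4.4), with $p_i=\theta_i-\theta_{i-1}$. If $p_0=0$, then $\theta_{-1-i}=\theta_i$ and $p_{-i}=-p_i$. Since $K$ is odd, the negative of an orbit is also an orbit.

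Suppose that $p_i<2a$ for all $i\ge0$ whenever $p_0=0$. These symmetries then confine all forward and backward images of the circle $\{p=0\}$ to $\{|p|<2a\}$. Lemma 4.5 applies to $\bigcup_{i\in\mathbb Z}S^i\{p<0\}$, contrary to the hypothesis.

Hence some orbit has $p_0=0$ and $p_N\ge2a$ for some $N\ge1$. The origin is fixed, so by continuity there is $z_*=(\theta_0,0)$ with $p_N=2a$. The sequence $\tilde\theta_i=\theta_i-2ai$ also solves (4.4), and $\tilde\theta_N=\tilde\theta_{N-1}$. Thus $\tilde\theta_{2N-1-i}=\tilde\theta_i$. Combining the two reflections gives $\theta_{2N+i}=\theta_i+2a(2N+2i+1)$, and therefore

$$\tau^{2N}S^{2N}z_*=z_*+(2a,4a).$$

We now transfer this orbit to $T$. Put $n_j=2N(4j+3)$ and $\Psi_j=\Phi_{j+1}^{-1}T^{n_j}\Phi_j$. By (3.6) and Lemma 3.3,

$$\Psi_j=U_j^{2N}V_j^{2N}-(2a,4a)=\Psi+O(e^{-ja/2})$$

in $C^1$ near $z_*$, where $\Psi=\tau^{2N}S^{2N}-(2a,4a)$ fixes $z_*$.

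Let $B$ be the derivative of $\Psi$ at $z_*$. Choose $\lambda\in(e^{-a/2},1)$ different from the moduli of its eigenvalues, and let $\Pi$ be the spectral projection for the eigenvalues of modulus less than $\lambda$. On sequences $(e_j)_{j\ge j_0}$ with norm $\sup_j\lambda^{-j}\|e_j\|$, consider the equation

$$e_j=\sum_{j_0\le i<j}B^{j-1-i}\Pi\,\Delta_i-\sum_{i\ge j}B^{j-1-i}(\mathrm{Id}-\Pi)\Delta_i,\qquad\Delta_i=\Psi_i(z_*+e_i)-z_*-Be_i.$$

The linear operator acting on $(\Delta_i)$ is bounded independently of $j_0$. On the unit ball we have $\Delta_i=O(\lambda^{2i}+e^{-ia/2})$, and the Lipschitz constant of $\Delta_i$ with respect to $e_i$ is $O(\lambda^i)$. For large $j_0$, the right-hand side is therefore a contraction of the unit ball. Its fixed point gives points $z_j=z_*+e_j\to z_*$ with $z_{j+1}=\Psi_j(z_j)$.

The orbit of $\Phi_{j_0}(z_{j_0})$ reaches $\Phi_j(z_j)$ at time $\sum_{j_0\le i<j}n_i\sim4Nj^2$. During the next $n_j$ steps, a bounded number of applications of Lemma 3.1 gives $D_k=2ja+O(1)$. Hence $D_k\sim a\sqrt{k/N}$. □

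It remains to reach this orbit from the standard start $d_0=-g_0$. This is where the third term of the method is used.

**Lemma 4.7.** *For every $\epsilon>0$ there is $Y_*$ such that each point of $[-3a,-a]\times[Y_*,\infty)$ is the phase point $Z_1$ of a run of Algorithm 2.1 with*

$$0<g_1^Td_0\le\epsilon G_0,\qquad g_1^Td_1=-G_1,\qquad g_2^Tg_1<0,$$

*in which all steps after the first are exact.*

*Proof.* For $X\in[-3a,-a]$, put $g_1=(1,s)^T$, where $s>0$ and $s^2=\sqrt\kappa\,e^X<1$. For $\alpha\in(1/\kappa,1)$ put $g_0=(\mathrm{Id}-\alpha A)^{-1}g_1$, so that the step $\alpha$ along $-g_0$ produces $g_1$. The quantity

$$\varrho=-\frac{g_1^Tg_0}{G_1}=\frac1{G_1}\Big(\frac{s^2}{\alpha\kappa-1}-\frac1{1-\alpha}\Big)$$

has negative derivative in $\alpha$ and vanishes at $\alpha_*=(1+s^2)/(\kappa+s^2)$. We use small $\varrho\ge0$ as the parameter. All estimates below are uniform in $X$.

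We have $g_1^Td_0=\varrho G_1$ and $f(x_1)-f(x_0)=-\frac\alpha2(G_0-\varrho G_1)$. So (1.2) and the required bound on $g_1^Td_0$ hold for small $\varrho>0$.

The third term is switched on. With $h=g_0+\varrho g_1$, which is orthogonal to $g_1$, Step 2 gives

$$d_1=-g_1+v,\qquad v=-\frac{G_1}{G_0(1+\mu\varrho)}\,h.$$

In particular $g_1^Td_1=-G_1$. Since $y_0=(1+\varrho)g_1-h$ and $\|h\|^2=G_0-\varrho^2G_1$,

$$d_1^Ty_0=-(1+\mu)\varrho G_1+O(\varrho^2).$$

At $\varrho=0$ the run is the linear CG method. There $g_2=0$ and $d_1^TAv=0$, and since $s<1$,

$$d_1^TAg_1=-d_1^TAd_1\ge-g_1^TAg_1>-G_1/\alpha_*.$$

Using $Ah=-y_0/\alpha+\varrho Ag_1$, we conclude that $d_1^TAh\ge\mu\varrho G_1/\alpha_*+O(\varrho^2)$. It follows that

$$W_1=-g_2^Tv=-\alpha_1d_1^TAv\ge c\varrho,\qquad F_2=O(\varrho^2),$$

for some $c>0$ and all $\varrho$ in a small interval $(0,\varrho_0]$.

Thus $X_1=X$, while $Y_1$ is continuous in $(X,\varrho)$ and tends to $+\infty$ as $\varrho\downarrow0$. Let $Y_*$ be the maximum of $Y_1$ over $X$ at $\varrho=\varrho_0$, and apply the intermediate value theorem. □

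**Theorem 4.8.** *Let $n\ge2$, and let $A$ have condition number $\kappa$, where $(\kappa,\mu)$ satisfies (4.3). Then there is an integer $N\ge1$ with the following property. For every $\epsilon>0$, Algorithm 2.1 has a nonterminating run on $f(x)=\frac12x^TAx$ such that $|g_1^Td_0|\le\epsilon|g_0^Td_0|$, all later line searches are exact, and*

$$\frac{\|g_{k+2}\|}{\|g_k\|}\to0,\qquad\lim_{k\to\infty}k^{-3/2}\log\frac1{\|g_k\|}=\frac{\log\kappa}{3\sqrt N}.$$

*Proof.* By restricting to a plane spanned by eigenvectors for the two extreme eigenvalues, we may assume $n=2$. Lemmas 4.4 and 4.6 give an orbit of $T$ with $D_k\sim a\sqrt{k/N}$.

By Lemma 3.1, the point $(\xi_k,\zeta_k)$ passes the upper corners of arbitrarily large squares. Since $\xi_k$ changes by less than $2a$ in two steps, some even index has $X_k\in[-3a,-a]$ and $Y_k\ge Y_*$. By Lemma 4.7 and Theorem 2.3, the tail of the orbit from that index belongs to a run of the required kind.

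The first limit now follows from (2.7). Summing (2.7) over indices of one parity gives

$$\log\frac1{\|g_k\|}\sim\frac12\sum_{i<k}a\sqrt{i/N}\sim\frac{a}{3\sqrt N}\,k^{3/2}.\qquad\square$$

The dependence on the damping constant is not monotone. For example, take $n=2$ and $\kappa=100$. Condition (4.3) holds for $5\le\mu\le900$, so Powell's alternative fails throughout that interval. By Theorem 4.3, it holds for $\mu$ sufficiently close to $1$, and again for $\mu$ sufficiently close to $10^4$.

## 5 Conclusion

On two–variable quadratics with eventually exact line searches, the nonterminating runs of TTCG with the parameter (1.3) follow an area–preserving map. Far from the origin, this map is governed by an explicit map of standard type. Under (4.1), invariant curves restrict every such run to linear convergence. Under (4.3), the limiting map has no invariant Lipschitz graph, and some runs gain a number of correct digits proportional to $k^{3/2}$, the largest possible order in this setting.

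The two conditions do not cover all pairs $(\kappa,\mu)$, and the threshold in (4.1) is not explicit. We have also not shown that the superlinear runs form a set of positive measure, or that the bound $k^{3/2}$ remains valid in more than two variables.

## References

[1] S. Addas-Zanata, On the existence of a new type of periodic and quasi-periodic orbits for twist maps of the torus, *Nonlinearity* 15 (2002) 1399–1416.

[2] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.* 11 (1959) 1–16.

[3] J. Barzilai and J.M. Borwein, Two–point step size gradient methods, *IMA J. Numer. Anal.* 8 (1988) 141–148.

[4] B.V. Chirikov, A universal instability of many-dimensional oscillator systems, *Phys. Rep.* 52 (1979) 263–379.

[5] A.I. Cohen, Rate of convergence of several conjugate gradient algorithms, *SIAM J. Numer. Anal.* 9 (1972) 248–259.

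[6] M.J. Colbrook, G. Stepaniants and A. Townsend, A proof of the Forsythe conjecture for the two-step restarted conjugate gradient method, arXiv:2608.02852, 2026.

[7] H.P. Crowder and P. Wolfe, Linear convergence of the conjugate gradient method, *IBM J. Res. Develop.* 16 (1972) 431–433.

[8] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530, 2023.

[9] K. van den Doel and U. Ascher, The chaotic nature of faster gradient descent methods, *J. Sci. Comput.* 51 (2012) 560–581.

[10] D. Dolgopyat and B. Fayad, Unbounded orbits for semicircular outer billiard, *Ann. Henri Poincaré* 10 (2009) 357–375.

[11] R. Fletcher and C.M. Reeves, Function minimization by conjugate gradients, *Comput. J.* 7 (1964) 149–154.

[12] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.* 2 (1992) 21–42.

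[13] M.R. Herman, *Sur les courbes invariantes par les difféomorphismes de l'anneau, Vol. 1*, Astérisque 103–104, 1983.

[14] M. Khoshsimaye-Bargard and A. Ashrafi, A descent family of three–term conjugate gradient methods with global convergence for general functions, *Pacific J. Optim.* 18 (2022) 529–543.

[15] C. Li and X. Cao, A three–team conjugate gradient method with disturbance factors for unconstrained optimization, *J. Phys.: Conf. Ser.* 1168 (2019).

[16] R.S. MacKay and I.C. Percival, Converse KAM: theory and practice, *Comm. Math. Phys.* 98 (1985) 469–512.

[17] J.N. Mather, Non-existence of invariant circles, *Ergodic Theory Dynam. Systems* 4 (1984) 301–309.

[18] J. Moser, On invariant curves of area-preserving mappings of an annulus, *Nachr. Akad. Wiss. Göttingen Math.-Phys. Kl. II* (1962) 1–20.

[19] J. Moser, Is the solar system stable?, *Math. Intelligencer* 1 (1978) 65–71.

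[20] E. Polak and G. Ribière, Note sur la convergence de méthodes de directions conjuguées, *Rev. Française Informat. Recherche Opérationnelle* 3 (1969) 35–43.

[21] B.T. Polyak, The conjugate gradient method in extremal problems, *USSR Comput. Math. Math. Phys.* 9 (1969) 94–112.

[22] M.J.D. Powell, Some convergence properties of the conjugate gradient method, *Math. Program.* 11 (1976) 42–49.
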